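# Sticky Zeros: The Zero-Inflated Autoregressive Conditional Duration Model Near the Unit Root

Claude

*Autonomous unpublished manuscript*

**Abstract:** The zero-inflated autoregressive conditional duration model describes discrete trade durations by a zero-inflated negative binomial distribution with score dynamics. Its estimated scale is very close to a unit root. We ask how many zeros such a model generates, and find that persistence is itself a source of excessive zeros. We derive a uniform asymptotic formula for the stationary share of positive durations. If the mean log-scale is held fixed, this share tends to zero. Under local-to-unity coefficients, the log-scale converges to a sticky Ornstein–Uhlenbeck process. At the exact unit root without intercept, only of order $(\ln n)^2$ of the first $n$ durations are positive, and we find the limit distribution of their number. All results allow the scale, dispersion, and inflation parameters to vary together.

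**Keywords:** Autoregressive Conditional Duration Model, Generalized Autoregressive Score Model, Zero Inflation, Local-to-Unity Asymptotics, Sticky Diffusion.

**JEL Codes:** C22, C41, C58.

## 1 Introduction

Trade durations recorded on a discrete clock contain many zeros. Blasques, Holý and Tomanová (2018) capture them with the zero-inflated autoregressive conditional duration (ZIACD) model, a discrete relative of the model of Engle and Russell (1998). It has two sources of zeros. Split transactions produce them through the inflation parameter. Unrelated trades produce them by falling within one *tick*, the unit in which durations are counted. For six stocks, the first source is estimated to account for 92 to 98 percent of the zeros.

The same study reports autoregressive coefficients of the log-scale between 0.998958 and 0.999996. Its theory rests on a contraction condition and does not describe the model as this coefficient approaches one. We therefore ask what share of the durations generated by a highly persistent ZIACD model is zero.

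There is an obvious guess. The log-scale is an autoregression driven by martingale differences. Near the unit root it should be roughly Gaussian with a large variance, so the scale should exceed one tick about half of the time. This is what happens when continuous durations are generated first and rounded afterwards.

The guess fails for the ZIACD model. Once the scale is far below one tick, almost every observation is zero and carries almost no information about the scale. The score nearly vanishes, and the log-scale is left with its mean-reverting drift, which is weak near the unit root. Zeros thus generate more zeros.

We quantify this effect in the stationary regime, in the local-to-unity regime, and at the unit root itself. We treat the specification used in the empirical study, with all three parameters time-varying. We need neither invertibility of the filter nor uniqueness of the stationary solution.

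Section 2 reviews related work and Section 3 defines the model. Section 4 states the results, and Section 5 relates them to the published estimates. Sections 6 and 7 discuss and conclude. Proofs are in Appendix A.

## 2 Literature Review

### 2.1 Models Near the Unit Root

A linear autoregression with a root local to unity converges to an Ornstein–Uhlenbeck process (Chan and Wei, 1987; Phillips, 1987). For counts, Barreto-Souza and Chan (2021) obtain a Cox–Ingersoll–Ross limit for the integer-valued ARCH model, and Anne et al. (2026) develop near-unit-root theory for affine processes. The closest result is that of Bykhovskaya and Duffy (2024) for the dynamic Tobit model, under the scaling of coefficients that we also use. Their limit is instantaneously reflected, and a vanishing fraction of their sample is zero. Our limit spends a positive fraction of time at the boundary.

Score-driven models are due to Creal et al. (2013) and Harvey (2013). Buccheri et al. (2021) derive diffusion limits for score-driven volatility models, and Livieri and Palmari (2026) study the tracking error of scale filters at and near unit persistence. These papers concern continuous observations.

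Integrated models for nonnegative data are known to degenerate. The integrated GARCH variance without intercept tends to zero almost surely (Nelson, 1990), and Grunwald et al. (1997) show a similar collapse for exponentially weighted forecasting models. There the level is a nonnegative martingale. Here the *logarithm* of the scale is a martingale, and positive observations never cease.

### 2.2 Sticky Diffusions

Sticky Brownian motion is a limit of storage processes (Harrison and Lemoine, 1981) and of random walks that are delayed at the origin (Amir, 1991). Engelbert and Peskir (2014) analyze its stochastic differential equation, and we use the time change found there. Nie and Linetsky (2020) model interest rates by the sticky Ornstein–Uhlenbeck process. The ZIACD recursion contains no boundary rule, and its stickiness comes from the decay of the Fisher information. We are not aware of an earlier sticky limit for a score-driven model.

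## 3 Zero-Inflated ACD Model

### 3.1 Distribution and Score

The distribution has scale $\mu>0$, dispersion $\alpha>0$, and inflation $\pi\in(0,1)$. Put $k=1/\alpha$. Let $Z$ be Bernoulli with mean $\pi$, and let $G$ be an independent gamma variable with shape $k$ and unit scale. Let $N$ be conditionally Poisson with mean $\alpha\mu G$. The duration is $X=(1-Z)N$, and $Z=1$ marks a split transaction.

The state is $\xi=(f,\zeta)$, where $f=\ln\mu$ and $\zeta=(g,h)=(\ln\alpha,\ln(\pi/(1-\pi)))$. The score $s$ with respect to $\xi$ has components

$$
s_\mu=\varrho\,\frac{X-\mu}{1+\alpha\mu},\qquad s_\alpha=s_\mu+\varrho k\big(\ln(1+\alpha\mu)+\psi_0(k)-\psi_0(k+X)\big),\qquad s_\pi=1-\varrho-\pi. \tag{1}
$$

Here $\psi_0$ is the digamma function and $\varrho=\mathrm P[Z=0\mid X]$. Thus $\varrho=1$ if $X>0$, and $\varrho=(1-\pi)/(1-\pi+\pi(1+\alpha\mu)^k)$ if $X=0$.

### 3.2 Score-Driven Dynamics

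Given the past, $X_i$ has the above distribution with state $\xi_i$, and

$$
f_{i+1}=c+bf_i+as_{\mu,i},\qquad g_{i+1}=c_\alpha+b_\alpha g_i+a_\alpha s_{\alpha,i},\qquad h_{i+1}=c_\pi+b_\pi h_i+a_\pi s_{\pi,i}. \tag{2}
$$

Throughout, the coefficients of the last two equations are fixed and satisfy

$$
0\le b_\alpha,b_\pi<1,\qquad a_\alpha\ge0,\qquad 0\le a_\pi<4(1+b_\pi).
$$

This includes static dispersion and inflation. The coefficients of the first equation may vary, subject to $c\ge0$, $0\le b\le1$, and $0<a\le a_{\max}$ for a fixed $a_{\max}<1$.

Let $\mathcal S=[g_{\min},\infty)\times[h_{\min},h_{\max}]$, where

$$
g_{\min}=\frac{c_\alpha-a_\alpha}{1-b_\alpha},\qquad h_{\min}=\frac{c_\pi-a_\pi}{1-b_\pi},\qquad h_{\max}=\frac{c_\pi+a_\pi}{1-b_\pi}.
$$

We write $K_n$ for the number of positive durations among $X_0,\dots,X_{n-1}$.

### 3.3 Continuous Counterpart

The continuous duration $X^*=(1-Z)\alpha\mu G$ has score $u$ with components

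$$
u_\mu=(1-Z)(G-k),\qquad u_\alpha=(1-Z)\big(G-k-k\ln G+k\psi_0(k)\big),\qquad u_\pi=Z-\pi.
$$

Replacing $s$ by $u$ in (2) gives the *continuous counterpart* of the model. In it, $\zeta_i$ is a Markov chain whose kernel $Q$ does not involve $f$.

**Lemma 1 (Stationary laws).** *The set $\mathbb R\times\mathcal S$ is invariant under (2). If $b<1$, a stationary solution exists, and every stationary solution takes values in this set. The kernel $Q$ has a unique invariant law $\nu$ on $\mathcal S$.*

The dispersion and inflation dynamics enter the asymptotics of positive durations only through

$$
\bar p=\int(1-\pi)\,d\nu,\qquad \bar{\mathcal I}=\int\frac{1-\pi}{\alpha}\,d\nu.
$$

In the static case, $\bar p=1-\pi$ and $\bar{\mathcal I}=(1-\pi)/\alpha$.

## 4 Asymptotic Properties

### 4.1 Stationary Share of Positive Durations

For $b<1$, define

$$
\omega=\frac{c}{1-b},\qquad \tau^2=\frac{a^2\bar{\mathcal I}}{1-b^2},\qquad z=\frac{\omega}{\tau}.
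$$

Then $\omega$ and $\tau^2$ are the mean and variance of the log-scale in the continuous counterpart. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Proposition 1 (Stationary share).** *As $\tau\to\infty$, uniformly over the admissible $(a,b,c)$ and over all stationary solutions,*

$$
\mathrm P[X_i>0]\sim\bar p\;\frac{\omega+2\ln\tau}{\omega+\tau\,\varphi(z)/\Phi(z)}. \tag{3}
$$

*If also $z\to0$, the split ratio $\mathrm P[Z_i=1\mid X_i=0]$ tends to $\big(1+e^{-c_\pi/(1-b_\pi)}\big)^{-1}$.*

In particular, if $a$ and $\omega$ are fixed and $b\to1$, then

$$
\mathrm P[X_i>0]\sim\frac{\bar p\,\ln\tau}{\varphi(0)\,\tau}\asymp\sqrt{1-b}\,\ln\frac1{1-b}.
$$

Almost all durations become zero, however large $\omega$ is. The mean of $f_i$ still equals $\omega$, but it is no longer a typical value. The proof shows that $f_i/\ln\tau\to-2$ in probability, and that rare excursions to heights of order $\tau$ restore the mean.

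If instead $z$ converges to a positive limit, (3) reduces to

$$
\bar p\,\frac{z\Phi(z)}{z\Phi(z)+\varphi(z)}.
$$

For comparison, take the continuous counterpart with static $\alpha$ and $\pi$, and round its output down. Its log-scale is a linear autoregression with i.i.d. innovations, so the central limit theorem gives the share $\bar p\,\Phi(z)$. This is strictly larger, because $z(1-\Phi(z))<\varphi(z)$. At $z=0$ the two limits are $0$ and $\bar p/2$.

### 4.2 Local-to-Unity Limit

Let $(a,b,c)$ and $f_0$ depend on $n$, fix $\zeta_0\in\mathcal S$, and put $\sigma_n=a\sqrt{n\bar{\mathcal I}}$.

**Proposition 2 (Sticky limit).** *Suppose that $\sigma_n\to\infty$ and that $n(1-b)\to\beta$, $nc/\sigma_n\to\gamma$, and $f_0/\sigma_n\to y_0$, with $\beta,\gamma,y_0\in[0,\infty)$. Then, weakly in $D([0,\infty),\mathbb R^2)$,*

$$
\Big(\frac{f_{\lfloor nt\rfloor}}{\sigma_n},\ \frac{K_{\lfloor nt\rfloor}}{n}\Big)\Rightarrow\Big(Y_t,\ \bar p\int_0^t\mathbf 1\{Y_r>0\}\,dr\Big).
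$$

*Here $Y$ is the nonnegative solution, unique in law, of*

$$
dY_t=(\gamma-\beta Y_t)\,dt+\mathbf 1\{Y_t>0\}\,dW_t,\qquad Y_0=y_0, \tag{4}
$$

*where $W$ is a standard Brownian motion.*

For $\gamma>0$, this is the sticky Ornstein–Uhlenbeck process. It is a reflected process that is held at zero for a time equal to $1/\gamma$ times the reflection term. For $\gamma=0$, it is absorbed at zero. Split transactions account for the factor $\bar p$, and the time spent at zero is a second source of excessive zeros of the same order.

### 4.3 Exact Unit Root

When $b=1$ and $c=0$, Proposition 2 only gives $K_n=o_p(n)$. The true order is much smaller.

**Proposition 3 (Integrated model).** *Let $b=1$ and $c=0$, and fix $a$ and $\xi_0\in\mathbb R\times\mathcal S$. Then*

$$
\frac{a^2K_n}{(\ln n)^2}\stackrel{d}{\to}\Lambda,\qquad \mathrm E\big[e^{-\lambda^2\Lambda/2}\big]=\frac1{\cosh\lambda+\rho\sinh\lambda}\quad(\lambda\ge0),\qquad \rho^2=\frac{\bar p}{\bar{\mathcal I}}.
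$$

In the static case $\rho=\sqrt\alpha$, so the limit does not depend on the inflation parameter. For the zero-inflated geometric distribution ($\alpha=1$), $\Lambda$ is the reciprocal of a $\chi^2_1$ variable. In the static continuous counterpart, by contrast, $f_i$ is a random walk and of order $n$ durations exceed one tick.

## 5 Relation to the Empirical Study

All six models estimated by Blasques, Holý and Tomanová (2018) satisfy our coefficient restrictions. Table 1 shows the implied quantities. We approximate $\bar{\mathcal I}$ by inserting the reported mean inflation and mean dispersion into $(1-\pi)/\alpha$, so $\tau$ and $z$ are rough.

**Table 1:** Quantities implied by the published estimates.

| | INGA | ASML | MCD | IBM | CSCO | MSFT |
|---|---:|---:|---:|---:|---:|---:|
| $10^6(1-b)$ | 1042 | 491 | 4 | 46 | 87 | 62 |
| $\omega$ | 5.8 | 5.3 | 2.8 | 3.3 | 2.1 | 1.0 |
| $\tau$ | 0.8 | 0.9 | 5.3 | 1.5 | 1.6 | 1.4 |
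| $z$ | 7.2 | 5.7 | 0.5 | 2.1 | 1.3 | 0.7 |

For the four American stocks, one tick lies within about two standard deviations of the mean log-scale. The fitted models therefore reach the region where the score begins to vanish. The values of $\tau$ are too small, however, for (3) to serve as a numerical approximation.

The practical message concerns the restriction $b=1$, $c=0$, which estimates such as $b=0.999996$ and $c=0.000011$ for MCD invite. By Proposition 3, the restricted model generates almost nothing but zeros in the long run.

## 6 Discussion

### 6.1 Degree of Rounding

Recording one more decimal place adds $\ln10$ to $\omega$ in the continuous counterpart and leaves $\tau$ unchanged. By (3), the share of positive durations stays away from zero as $\tau\to\infty$ if and only if $z$ does. For fixed $a$, the number of decimal places must therefore grow at least like $(1-b)^{-1/2}$. No fixed precision makes the discrete model close to its continuous counterpart uniformly in $b$.

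### 6.2 Other Specifications

The mechanism relies on the unscaled score. Scaling by the inverse square root of the Fisher information gives innovations of constant variance, and our proofs do not cover that model. We also leave open the distribution of the maximum likelihood estimator in the regimes of Propositions 2 and 3.

## 7 Conclusion

We have described the zeros generated by the ZIACD model near the unit root.

1. The stationary share of positive durations satisfies (3), and it vanishes when the mean log-scale is fixed.
2. The local-to-unity limit is a sticky Ornstein–Uhlenbeck process.
3. The integrated model produces of order $(\ln n)^2$ positive durations, with an explicit limit law.

## A Proofs of Asymptotic Properties

We write $\mathrm E_\xi$ for expectation given $\xi_0=\xi$, so that $f_1$ and $\zeta_1$ are the updated values. Put

$$
w=w(f)=\min(1,e^f),\quad q(\xi)=\mathrm P_\xi[X>0],\quad \mathcal I(\xi)=\mathrm E_\xi s_\mu^2,\quad \tilde g=g-g_{\min},\quad k_{\max}=e^{-g_{\min}}.
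$$

Constants $C$ may change from line to line. They do not depend on the state, and they are uniform along the sequences of coefficients considered.

### A.1 Score Bounds and Averaging

**Lemma 2 (Score bounds).** *The following hold on $\mathbb R\times\mathcal S$, and (i) holds on $\mathbb R^3$.*

*(i) $\mathrm E_\xi s=0$, $s_\mu\ge-\min(\mu,k)$, $s_\alpha\ge-1$, and $|s_\pi|\le1$.*

*(ii) $q\le w$, and $\mathrm E_\xi|s_\mu|^j\le Cw$ for $j=1,\dots,4$.*

*(iii) $\mathrm E_\xi\tilde g_1=b_\alpha\tilde g+a_\alpha$, and $\mathrm E_\xi[\tilde g_1e^{a|s_\mu|}]\le b_\alpha\tilde g+C$.*

*(iv) The following limits are locally uniform in $\zeta$. As $f\to\infty$, we have $s\stackrel d\to u$, $q\to1-\pi$, and $\mathcal I\to(1-\pi)k$. As $f\to-\infty$, we have $q/w\to1-\pi$ and $\mathcal I/w\to1-\pi$.*

*(v) For each $A$ there is $C_A$ such that $w\le C_A\,\mathrm E_\xi\min(s_\mu^2,1)$ whenever $\tilde g\le A$.*

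*Proof of Lemma 2:*

Given $Z=0$ and $X=x$, the variable $G$ is gamma with shape $k+x$ and rate $1+\alpha\mu$. Comparison with (1) gives Fisher's identity $s=\mathrm E_\xi[u\mid X]$.

(i) We have $\mathrm E_\xi u=0$. The expression $G-k-k\ln G+k\psi_0(k)$ is smallest at $G=k$, where it equals $k(\psi_0(k)-\ln k)\in(-1,0)$. Hence $s_\alpha\ge-1$. The other bounds are immediate from (1).

(ii) First, $q\le\min(1,\mathrm E_\xi N)=w$. Put $d=\mu/(1+\alpha\mu)\le\min(\mu,k_{\max})$. The second and fourth cumulants of $N$ are $\mu(1+\alpha\mu)$ and $\mu(1+\alpha\mu)(1+6\alpha\mu+6\alpha^2\mu^2)$. Since $s_\mu=\mathrm E_\xi[(1-Z)(N-\mu)\mid X]/(1+\alpha\mu)$, Jensen's inequality gives

$$
\mathcal I\le(1-\pi)d,\qquad \mathrm E_\xi s_\mu^4\le6d+3d^2.
$$

Also $\mathrm E_\xi|s_\mu|=2\mathrm E_\xi s_\mu^-\le2d$. The case $j=3$ follows by the Cauchy–Schwarz inequality.

(iii) We have $\tilde g_1=b_\alpha\tilde g+a_\alpha(1+s_\alpha)$, which gives the first claim. For fixed $t\in(a_{\max},1)$, Jensen's inequality gives

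$$
\mathrm E_\xi e^{t|s_\mu|}\le e^{tk}(1-t)^{-k}\le1+Ck.
$$

Every moment of $u_\alpha$, and hence of $s_\alpha$, is bounded for $k\le k_{\max}$. Indeed, $k\psi_0(k)$ is bounded and $\mathrm Ee^{|k\ln G|/2}\le(\Gamma(3k/2)+\Gamma(k/2))/\Gamma(k)\le C$. The second claim follows from Hölder's inequality and the boundedness of $k\tilde g$.

(iv) Let $f\to\infty$ while $\zeta$ converges. Then $N/(\alpha\mu)-G\to0$ in probability, and at $X=0$ we have $\varrho\ln(1+\alpha\mu)\to0$. Since $\psi_0(x)-\ln x\to0$ as $x\to\infty$, (1) gives $s-u\to0$ in probability. The limits of $q$ and $\mathcal I$ follow, the latter by (ii).

As $f\to-\infty$, both $q$ and $\mathcal I$ are at most $(1-\pi)\mu$. The event $X=1$ has probability asymptotic to $(1-\pi)\mu$, and on it $s_\mu\to1$. This gives the matching lower bounds.

(v) The ratio $\mathrm E_\xi\min(s_\mu^2,1)/w$ is continuous and positive. By the proof of (iv), it stays away from zero as $f\to\pm\infty$, uniformly on the compact set $\{\zeta\in\mathcal S:\tilde g\le A\}$. ∎

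*Proof of Lemma 1:*

By Lemma 2(i), each step multiplies the distances of $g$ and $h$ from their ranges in $\mathcal S$ by at most $b_\alpha$ and $b_\pi$. Thus $\mathbb R\times\mathcal S$ is invariant and carries every stationary law. The chain (2) is Feller. For $b<1$, parts (ii) and (iii) of Lemma 2 bound $\mathrm Ef_i^2$ and $\mathrm E\tilde g_i$ uniformly in $i$. The Krylov–Bogoliubov argument then gives a stationary law.

The same argument gives an invariant law for $Q$, since $Q$ is Feller and $Q\tilde g=b_\alpha\tilde g+a_\alpha$. It remains to prove uniqueness.

Under $Q$, the coordinate $h$ is a Markov chain driven by the symbols $Z_i$, and we argue as in Barnsley et al. (1988). Both maps $h\mapsto c_\pi+b_\pi h+a_\pi(Z-\pi)$ have derivatives in $[b_\pi-a_\pi/4,b_\pi]\subset(-1,1)$. Two paths fed the same symbols therefore merge geometrically fast. As $\ln\pi$ and $\ln(1-\pi)$ are Lipschitz in $h$, the laws of the symbol sequence from any two starting points are equivalent. By the ergodic theorem, any two ergodic invariant laws of $h$ coincide. So $h$ has a unique invariant law.

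If $a_\alpha=0$, then $\tilde g=0$ under every invariant law and we are done. Otherwise, start two copies from two invariant laws with the same $h_0$, and use the same $Z_i$ for both. Whenever $Z_i=0$, couple the updates of $g$ maximally.

Given $Z=0$, the branch $G>k$ shows that the density of $u_\alpha$ is bounded below on each interval $[0,x]$, locally uniformly in $k>0$. So whenever both copies have $\tilde g\le A$, they meet at the next step with probability at least some $\delta_A>0$. They stay together afterwards. By stationarity, both copies have $\tilde g\le A$ infinitely often with probability tending to one as $A\to\infty$. By the conditional Borel–Cantelli lemma they meet almost surely, so the two laws are equal. ∎

The next lemma is a form of the standard corrector method for stochastic averaging (see Kurtz, 1992).

**Lemma 3 (Averaging).** *Let $F$ be $q-\bar p$ or $\mathcal I-\bar{\mathcal I}$, and let $\eta>0$. There are a bounded function $H$ on $\mathcal S$ and a number $R$, not depending on $(a,b,c)$, such that*

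$$
|F(\xi)-H(\zeta)+\mathrm E_\xi H(\zeta_1)|\le\eta(1+\tilde g)\qquad\text{for }f\ge R.
$$

*Proof of Lemma 3:*

Let $F_\infty(\zeta)$ be the limit of $F$ as $f\to\infty$. It is bounded and continuous, with $\nu$-mean zero. Put

$$
F_l=\frac1l\sum_{j<l}Q^jF_\infty,\qquad H=\frac1l\sum_{j<l}\sum_{i<j}Q^iF_\infty,
$$

so that $H-QH=F_\infty-F_l$.

Cesàro averages of the laws of the $Q$-chain started in a compact set are tight. Their limit points are invariant, and hence equal to $\nu$. So $F_l\to0$ locally uniformly. Since $|F_l|\le\sup|F_\infty|$, we can fix $l$ such that $|F_l|\le\eta(1+\tilde g)/2$ on $\mathcal S$.

The expression in the lemma is $F_l+(F-F_\infty)+(\mathrm E_\xi H(\zeta_1)-QH(\zeta))$. The last two terms are bounded, and by Lemma 2(iv) they vanish locally uniformly as $f\to\infty$. Their sum is therefore at most $\eta(1+\tilde g)/2$ in absolute value for large $f$. ∎

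### A.2 Stationary Regime

*Proof of Proposition 1:*

Take any sequence of coefficients and stationary laws with $\tau\to\infty$. We may pass to subsequences, so assume $z\to z_0\in[0,\infty]$. Put

$$
\epsilon=1-b,\qquad \ell=2\ln\tau,\qquad D=\mathrm Ef^+,\qquad f_*=\mathrm E_\xi f_1=bf+\epsilon\omega.
$$

Note that $\epsilon\asymp a^2/\tau^2$, so $\epsilon\to0$. Iterating (2) backwards gives $\mathrm Ef=\omega$, $\operatorname{var}f\le C\tau^2$, and $\mathrm E\tilde g=a_\alpha/(1-b_\alpha)$. In particular, $D=\omega+\mathrm Ef^-$.

If $z_0=\infty$, then $f\to\infty$ in probability by Chebyshev's inequality. Taking expectations in Lemma 3 gives $\mathrm Eq\to\bar p$, which is (3) in this case. From now on, $z_0<\infty$.

**Step 1: A bound on unit intervals.** We claim that, for all $y$ and $A$,

$$
\mathrm E[w;\ y\le f\le y+1,\ \tilde g\le A]\le C_AD/\tau^2. \tag{5}
$$

Let $\Psi$ be the convex $C^1$ function that vanishes near $-\infty$ and has $\Psi''=1$ on $[c+by-1,c+by+2]$ and $\Psi''=0$ elsewhere. Since $0\le\Psi'\le3$ and $\omega\ge0$,

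$$
\Psi(f_*)-\Psi(f)\ge\epsilon\Psi'(f)(\omega-f)\ge-3\epsilon f^+.
$$

The difference $\mathrm E_\xi\Psi(f_1)-\Psi(f_*)$ is always nonnegative. For $f\in[y,y+1]$, it is at least $\frac12a^2\mathrm E_\xi\min(s_\mu^2,1)$. Now (5) follows from $\mathrm E\Psi(f_1)=\mathrm E\Psi(f)$ and Lemma 2(v).

**Step 2: $D\sim\omega+\ell$.** Take $\Psi(x)=((-\ell-x)^+)^2$. By convexity and $\Psi(\omega)=0$, we have $\Psi(f_*)\le b\Psi(f)$.

If $f_*\ge k_{\max}-\ell$, then $\Psi(f_1)=0$ by Lemma 2(i). Otherwise, for large $\tau$, we have $f\le f_*<k_{\max}-\ell$, so $\mathcal I\le C\tau^{-2}$. Then $\mathrm E_\xi\Psi(f_1)\le\Psi(f_*)+a^2\mathcal I\le b\Psi(f)+C\epsilon$. This last bound thus holds in both cases. Hence $\mathrm E\Psi(f)\le C$ and $\mathrm Ef^-\le\ell+C$.

This settles the case $\omega/\ell\to\infty$. If instead $\omega=O(\ell)$, then $D=O(\ell)$. For $0<\eta<1$, Markov's inequality and (5) give

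$$
\mathrm P[f>-(1-\eta)\ell]\le\frac D{\ell^2}+\frac CA+\frac{C_AD}{\tau^2}\big(\tau^{2-2\eta}+\ell^2\big).
$$

Letting $\tau\to\infty$ and then $A\to\infty$ shows that this probability vanishes. Hence $\mathrm Ef^-\sim\ell$, and $f/\ell\to-1$ in probability.

**Step 3: Tightness.** The event $\{f>0\}$ may be rare, so we must control the dispersion conditionally on it.

First, $f\ge\ln\epsilon$ almost surely when $\epsilon$ is small. To see this, use $f_1\ge bf-a\min(e^f,k_{\max})$. If $f<\ln\epsilon$, the right side exceeds $f$. If $f\ge\ln\epsilon$, it is at least $\ln\epsilon$, because it is increasing on $[\ln\epsilon,0]$ and at least $-k_{\max}$ on $[0,\infty)$. So $\min(f_1,\ln\epsilon)\ge\min(f,\ln\epsilon)$, strictly on $\{f<\ln\epsilon\}$. The two sides have the same law, so this event is null. It follows that $f_*-f\le\epsilon(\omega-\ln\epsilon)\to0$.

For $R\in[2,\infty]$, let $\chi(f)=w(f)(1+f^+/R)^{-2}$. The function $\ln\chi$ is 1-Lipschitz. The bound on $f_*-f$ and the inequality $f_*^+\ge bf^+$ give $\chi(f_*)\le(1+o(1))\chi(f)$, uniformly in $R$. By stationarity and Lemma 2(iii),

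$$
\mathrm E[\tilde g\chi(f)]=\mathrm E[\tilde g_1\chi(f_1)]\le(1+o(1))\,\mathrm E[\chi(f)(b_\alpha\tilde g+C)].
$$

As $b_\alpha<1$, we obtain

$$
\mathrm E[\tilde g\chi]\le C\,\mathrm E\chi. \tag{6}
$$

By Markov's inequality, $\mathrm E\chi\le2\mathrm E[\chi;\tilde g\le A]$ for a fixed $A$. We use $\chi\le\tau^{-2}$ below $-\ell$ and sum (5) over unit intervals above $-\ell$. Since $D\to\infty$, this gives

$$
\mathrm E\chi\le CD(\ell+R)/\tau^2. \tag{7}
$$

Put $Y=f/\tau$, and define a measure $m_\tau$ on $\mathbb R$ by

$$
\int\theta\,dm_\tau=\frac\tau D\,\mathrm E[\theta(Y)w].
$$

Then $\int y^+dm_\tau=1$. Taking $R=\delta\tau$ in (7) gives $m_\tau(-\infty,\delta]\le C(\delta+\ell/\tau)$ for each $\delta>0$ and large $\tau$. Hence the total mass is bounded. Together with (6) for $R=\infty$, this yields

$$
\mathrm E[(1+\tilde g)w]\le CD/\tau. \tag{8}
$$

Next, convexity gives $\mathrm E_\xi(f_1^+)^2\le b(f^+)^2+\epsilon\omega^2+Ca^2w$. Therefore

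$$
\mathrm E(f^+)^2\le\omega^2+C\tau^2\mathrm Ew\le C\tau D,
$$

where we used $\omega\le D$ and $\omega\le C\tau$. Thus $\int(y^+)^2dm_\tau\le C$. Along a subsequence, $m_\tau$ converges weakly to a finite measure $m$ carried by $(0,\infty)$, with $\int y\,dm=1$.

**Step 4: The limit.** Let $\theta\in C_c^\infty(0,\infty)$ and $Y_1=f_1/\tau=Y+\epsilon(z-Y)+as_\mu/\tau$. The drift affects $\theta$ only when $Y$ lies in a fixed compact subset of $(0,\infty)$, where $w=1$. Taylor's formula and Lemma 2(ii) give

$$
\mathrm E_\xi|\theta(Y_1)-\theta(Y)|\le C\sqrt\epsilon\,w, \tag{9}
$$

$$
\mathrm E_\xi\theta(Y_1)-\theta(Y)=\epsilon\Big((z-Y)\theta'(Y)+\frac{\mathcal I(\xi)}{\bar{\mathcal I}}\,\theta''(Y)\Big)+O(\epsilon^{3/2}w). \tag{10}
$$

Take $F$ and $H$ from Lemma 3. By stationarity,

$$
\mathrm E\big[\theta(Y)(H(\zeta)-H(\zeta_1))\big]=\mathrm E\big[(\theta(Y_1)-\theta(Y))H(\zeta_1)\big].
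$$

This is $o(D/\tau)$ by (8) and (9). Lemma 3 and (8), with $\eta$ arbitrary, then show that

$$
\mathrm E[\theta(Y)F(\xi)]=o(D/\tau). \tag{11}
$$

Take expectations in (10), and apply (11) to $\theta''$. We obtain

$$
\int\big((z_0-y)\theta'+\theta''\big)\,dm=0.
$$

So $m'+(y-z_0)m$ is a constant $\kappa$ in the sense of distributions on $(0,\infty)$. Hence $m$ has a density of the form

$$
e^{-(y-z_0)^2/2}\Big(\kappa_0+\kappa\int_0^ye^{(x-z_0)^2/2}dx\Big).
$$

If $\kappa\ne0$, this is asymptotic to $\kappa/y$ and is not integrable. Thus $m$ is proportional to $\varphi(y-z_0)\,dy$. The condition $\int y\,dm=1$ gives

$$
m(0,\infty)=\big(z_0+\varphi(z_0)/\Phi(z_0)\big)^{-1}.
$$

Finally, apply (11) with $F=q-\bar p$ and let $\theta$ increase to one on $(0,\infty)$. The omitted part is controlled by $q\le w$. We get $(\tau/D)\mathrm Eq\to\bar p\,m(0,\infty)$, and (3) follows from Step 2.

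**Step 5: The split ratio.** If $z_0=0$, then $\mathrm P[X>0]\to0$. Since $s_\pi\ge0$ on $\{X=0\}$, we have $\mathrm E|s_\pi|=2\mathrm Es_\pi^-\le2\mathrm P[X>0]\to0$. By (2), $h\to c_\pi/(1-b_\pi)$ in $L^1$. The claim follows from $\mathrm P[Z=1\mid X=0]=\mathrm E\pi/\mathrm P[X=0]$. ∎

### A.3 Nonstationary Regimes

We treat Propositions 2 and 3 together, using two different clocks. In *Case A*, the setting of Proposition 2, put $v\equiv1$. In *Case B*, the setting of Proposition 3, put $v=w$ and $\beta=\gamma=y_0=0$, and let $n\to\infty$ through real values. Write $v_i=v(f_i)$ and

$$
\iota(t)=\min\Big\{j:\sum_{i\le j}v_i>nt\Big\}.
$$

In Case A, $\iota(t)=\lfloor nt\rfloor$. In Case B, Lemma 2(i) gives $e^{-f_{i+1}}\le e^{-f_i}+e^{k_{\max}}$, so

$$
e^{-f_i}\le C(i+1). \tag{12}
$$

In both cases, $\iota(t)$ is therefore a bounded stopping time, and $\sum_{i<\iota(t)}v_i\in(nt-1,nt]$. With all sums taken over $i<\iota(t)$, define $Y^n_t=f_{\iota(t)}/\sigma_n$ and

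$$
M^n_t=\frac a{\sigma_n}\sum s_{\mu,i},\qquad V^n_t=\frac1{n\bar{\mathcal I}}\sum\mathcal I(\xi_i),\qquad U^n_t=\frac1n\sum q(\xi_i),\qquad J^n_t=\frac1n\sum\tilde g_iv_i.
$$

The martingale $K_{\iota(t)}/n-U^n_t$ has variance at most $t/n$. By Doob's inequality, it suffices to study $U^n$ in place of the count.

**Lemma 4 (Limit points).** *The sequence $(Y^n,M^n,V^n,U^n)$ is tight with continuous limit points. In each limit, $M$ is a martingale with $\langle M\rangle=V$, and*

$$
Y_t=y_0+\int_0^t(\gamma-\beta Y_r)\,dr+M_t.
$$

*Moreover:*

*(a) $dV=dt$ and $dU=\bar p\,dt$ on $\{Y>0\}$;*

*(b) $dV=dU=0$ on $\{Y=0\}$;*

*(c) $dU=\bar{\mathcal I}\,dV$ on $\{Y<0\}$.*

*Proof of Lemma 4:*

By Lemma 2(ii), the increments of $V^n$ and $U^n$ over $[t,t']$ are at most $C(t'-t+1/n)$. The expected sum of fourth powers of the jumps of $M^n$ up to time $t$ is at most $Ct/n$.

Square-integrable martingales started at zero are tight when their predictable quadratic variations are tight with continuous limits (Jacod and Shiryaev, 2003, Theorem VI.4.13). So $M^n$ is tight. Its limits are continuous, since its jumps vanish. Recursion (2) and Gronwall's inequality give tightness of $Y^n$ and the equation for $Y$. Rosenthal's inequality bounds $\mathrm E(M_t^n)^4$, so $M$ and $M^2-V$ are martingales.

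In both cases $v_{i+1}\le v_ie^{a|s_{\mu,i}|}$. Lemma 2(iii) therefore gives $\mathrm E_\xi[\tilde g_1v_1]\le(b_\alpha\tilde g+C)v$. Summing up to $\iota(t)$ yields

$$
\mathrm EJ^n_t\le C(t+1/n). \tag{13}
$$

(a) Let $\theta\in C_c^\infty(0,\infty)$ and $\theta_i=\theta(f_i/\sigma_n)$. Note that $v_i=1$ whenever $\theta_i\ne0$. By Lemma 3, for large $n$ the sum $n^{-1}\sum\theta_iF(\xi_i)$ differs by at most $C\eta(t+J^n_t)$ from

$$
\frac1n\sum\theta_i\big(H(\zeta_i)-\mathrm E[H(\zeta_{i+1})\mid\xi_i]\big).
$$

Replacing the conditional expectation by $H(\zeta_{i+1})$ changes this by a martingale with variance $O(1/n)$. Summation by parts then bounds it by $Cn^{-1}(1+\sum|\theta_{i+1}-\theta_i|)$. As in (9), $\mathrm E[|\theta_{i+1}-\theta_i|\mid\xi_i]\le Cn^{-1/2}v_i$, so this bound tends to zero in mean.

By (13), and since $\eta$ is arbitrary, $n^{-1}\sum\theta_iF(\xi_i)\to0$ in mean. In the limit,

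$$
\int_0^t\theta(Y)\,(dV-dr)=\int_0^t\theta(Y)\,(dU-\bar p\,dr)=0.
$$

(b) Every continuous semimartingale satisfies $\int\mathbf 1\{Y=0\}\,d\langle Y\rangle=0$, by the occupation times formula (Revuz and Yor, 1999, Chapter VI). This is the claim for $V$. For $U$, Lemma 2(v) gives

$$
q\le w\le C_A\mathcal I+\tilde gv/A. \tag{14}
$$

For continuous $0\le\theta\le1$, (13) and (14) imply

$$
\mathrm E\int_0^t\theta(Y)\,dU\le C_A\,\mathrm E\int_0^t\theta(Y)\,dV+Ct/A.
$$

Let $\theta$ decrease to the indicator of $\{0\}$, and then let $A\to\infty$.

(c) By parts (ii) and (iv) of Lemma 2, for each $\eta>0$ we have $|q-\mathcal I|\le\eta(1+\tilde g)w$ once $f$ is sufficiently negative. Test against $\theta\in C_c^\infty(-\infty,0)$ and use (13). ∎

*Proof of Proposition 2:*

In Case A, the bound $\mathcal I\le e^f$ shows that $dV=0$ on $\{Y<0\}$. So $V_t=\int_0^t\mathbf 1\{Y_r>0\}\,dr$ and $U=\bar pV$. On any interval where $Y<0$, the martingale $M$ is constant and $Y$ is nondecreasing. Since $y_0\ge0$, it follows that $Y\ge0$. On an extension of the probability space, $M=\int\mathbf 1\{Y>0\}\,dW$, so every limit point solves (4).

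It remains to prove uniqueness in law. If $\gamma=0$, then $Y$ is a nonnegative supermartingale. It is therefore an Ornstein–Uhlenbeck process (a Brownian motion if $\beta=0$) stopped at its first zero.

If $\gamma>0$, then $V$ is strictly increasing. Indeed, on an interval where $V$ is constant we would have both $Y=0$ and $dY=\gamma\,dt$. Write $M=B_V$ for a Brownian motion $B$. For $r<V_\infty$, put $\tilde Y_r=Y_{V^{-1}(r)}$ and $L_r=\gamma(V^{-1}(r)-r)$. Then

$$
\tilde Y_r=y_0+\int_0^r(\gamma-\beta\tilde Y_x)\,dx+B_r+L_r\ge0,
$$

where $L$ is continuous, nondecreasing, and increases only when $\tilde Y=0$.

This is a Skorokhod reflection problem with Lipschitz drift. For each path of $B$, it has a unique solution $(\tilde Y,L)$, which exists for all time. Thus $V^{-1}(r)=r+L_r/\gamma$ stays bounded on bounded intervals, which forces $V_\infty=\infty$. Hence $Y=\tilde Y_V$ is a fixed measurable function of $B$, and its law is determined. ∎

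*Proof of Proposition 3:*

In Case B, $Y=M=B_V$ for a Brownian motion $B$. Summing the second inequality in (14) gives $t-1/n\le C_AV^n_t+J^n_t/A$. By (13), $\mathrm P[V_t<t/(2C_A)]\le C/A$ for all $t>0$. Letting $t\to\infty$ and then $A\to\infty$ shows that $V_\infty=\infty$ almost surely. By Lemma 4,

$$
U_t=\bar{\mathcal I}\int_0^{V_t}\big(\mathbf 1\{B_r<0\}+\rho^2\mathbf 1\{B_r>0\}\big)\,dr.
$$

Let $T^B_y$ be the first time that $B$ reaches $-y$, and put

$$
\Lambda_y=\int_0^{T^B_y}\big(\mathbf 1\{B_r<0\}+\rho^2\mathbf 1\{B_r>0\}\big)\,dr,\qquad \Lambda=\Lambda_1.
$$

Let $T(x)=\min\{i:f_i\le-x\}$, and choose $n$ so that $\sigma_n=x$. Along a convergent subsequence, use a representation with almost sure convergence. For each $\delta\in(0,1)$, the first passage of $Y^n$ below $-1$ eventually lies between the first passages of $Y$ to $-1+\delta$ and to $-1-\delta$. At those two times, $U$ equals $\bar{\mathcal I}\Lambda_{1-\delta}$ and $\bar{\mathcal I}\Lambda_{1+\delta}$. The map $y\mapsto\Lambda_y$ is almost surely continuous at $y=1$. Since $n\bar{\mathcal I}=x^2/a^2$, we conclude that, as $x\to\infty$,

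$$
\frac{a^2K_{T(x)}}{x^2}\stackrel d\to\Lambda,\qquad \sum_{i<T(x)}w(f_i)=O_p(x^2). \tag{15}
$$

Before time $T(x)$ we have $w(f_i)\ge e^{-x}$, so $T(x)=O_p(x^2e^x)$. Conversely, (12) gives $e^x\le C(T(x)+1)$. Hence, for each $\eta\in(0,1)$ and with probability tending to one as the sample size $n$ grows,

$$
T((1-\eta)\ln n)\le n\le T((1+\eta)\ln n).
$$

Since $K$ is nondecreasing, (15) and $\eta\to0$ give $a^2K_n/(\ln n)^2\stackrel d\to\Lambda$.

To compute the transform, put $\Psi(y)=e^{-\rho\lambda y}$ for $y\ge0$ and $\Psi(y)=\cosh\lambda y-\rho\sinh\lambda y$ for $y\le0$. This function is $C^1$ and bounded on $[-1,\infty)$. Away from zero it satisfies

$$
\Psi''=\lambda^2\big(\mathbf 1\{y<0\}+\rho^2\mathbf 1\{y>0\}\big)\Psi.
$$

Itô's formula and optional stopping at $T^B_1$ give $1=\Psi(-1)\,\mathrm E[e^{-\lambda^2\Lambda/2}]$. As $\Psi(-1)=\cosh\lambda+\rho\sinh\lambda$, this is the stated formula. ∎
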